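# Counting the Complex Inverse Kinematics Solutions of Generic Arms and Dubins Arms in Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the complex inverse kinematics solutions of a generic non-redundant arm with revolute and prismatic joints in every dimension $n\ge 3$. The count is a coefficient of a Schur $P$-function, and it bounds the number of isolated solutions of every arm with the same joint types. For a full pose and at most one prismatic joint it is $16, 768, 292864,\dots$, the number of sorting networks on $n+1$ wires. The same formula counts complex Dubins paths made of unit arcs with generic prescribed bending directions and at most one straight component, when the goal is a generic full pose or a generic position and heading. For a generic revolute arm and a variable full pose, the characteristic polynomial has full symmetric Galois group.

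## I. Introduction and Related Work

In the 1980s, Primrose [1] and Lee and Liang [2] showed that a general 6R arm in 3D has 16 complex inverse kinematics solutions. Raghavan and Roth [3] reduced the problem to one *characteristic polynomial*. For six-joint arms with zero to three prismatic joints, its degree is $16,16,8,2$. The number 16 can also be obtained by intersection theory on the Study quadric [4].

Balkcom, Furtuna, and Wang [5] observed that a vehicle applying a sequence of constant controls is kinematically an arm. Baez, Navkar, and Becker [6] used this to model 3D CSC Dubins paths as an RRPRR arm with a characteristic polynomial of degree 12. They discuss two obstacles. The eliminant can grow explosively unless the variables are chosen well, and singular cases need separate treatment. Solutions at infinity still complicate the most recent 6R solvers [7].

These degrees were found case by case. This paper gives the formula behind the generic ones, and so determines how much growth no elimination method can avoid. Borcea and Streinu [8] described the singularities of hinge chains in arbitrary dimension. To our knowledge, the number of solutions for a full pose was not known for any $n\ge4$.

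### A. Problem statement

Let $n\ge3$ and $m=n+1$. A revolute joint rotates about a *hinge*, an affine subspace of codimension two. A prismatic joint translates along a vector. For $1\le k\le m$, a *$k$-pose* is a point with $k-1$ orthonormal vectors, positively oriented if $k=m$. Thus $k=2$ is the position and heading used in [6], and $k=m$ is a full pose. The $k$-poses form a manifold of dimension

$$N=\lambda_1+\dots+\lambda_k,\qquad \lambda=(n,n-1,\dots,m-k).$$

Consider an arm with $N$ joints, $p\le n$ of them prismatic, numbered from the hand to the base. Let $A_i$ be the motion of joint $i$ about its home position. Given the home pose $w$ of the hand and a goal $w_g$, the problem is to solve

$$A\,w=w_g,\qquad A=A_N\cdots A_1. \tag{1}$$

We count complex solutions, with angles taken modulo $2\pi$. *Generic* means outside a proper algebraic subset, so almost all real data are generic.

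A *Dubins arm* describes a vehicle at the origin with heading $e$. Each revolute joint is a unit arc that bends toward a prescribed body-frame direction $\nu_i\perp e$, with $\nu_i\cdot\nu_i=1$. Its hinge is $\{e\cdot x=0,\ \nu_i\cdot x=1\}$. A prismatic joint along $e$ is a straight component. The unknowns are the lengths of the components.

### B. Main theorems

Let $P_\lambda$ be the Schur $P$-function [9, III.8], and set

$$d(n,k,p)=\text{the coefficient of } H_0^{\,p}H_1\cdots H_{N-p}\text{ in }P_\lambda(H_0,\dots,H_{N-p}).$$

**Theorem 1.** *Fix any order of the joint types. For a generic arm and generic $w,w_g$, equation (1) has exactly $d(n,k,p)$ complex solutions, all nonsingular. For every arm and all $w,w_g$, it has at most $d(n,k,p)$ isolated complex solutions.*

For a full pose and $p\le1$ this number is

$$D_n=\frac{\binom{n+1}{2}!}{1^{n}\,3^{n-1}\,5^{n-2}\cdots(2n-1)}.$$

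By Stanley's theorem [10], $D_n$ counts the shortest ways to reverse $n+1$ items by adjacent swaps, also called sorting networks.

**Theorem 2.** *Let $k=2$ or $k=m$. Take a Dubins arm with generic bending directions and at most one straight component, and let $w$ be the vehicle's initial $k$-pose. For a generic goal, (1) has exactly $d(n,k,0)$ complex solutions.*

**Theorem 3.** *Fix a generic revolute arm and let the full goal pose vary. The Galois group of (1) is the symmetric group on $D_n$ letters. Each $\tan(\theta_i/2)$ has degree exactly $D_n$ over the field of rational functions of the goal.*

## II. Model

We work over $\mathbb C$ with the bilinear dot product. A vector is *null* if $x\cdot x=0$, and a subspace is *isotropic* if all its vectors are null. Let $G$ be the group of proper rigid motions.

Let $V$ be the $m$-dimensional space of affine functions on $\mathbb C^n$. Its dual $V^*$ holds points and vectors in homogeneous coordinates, and the gradient is a map $\nabla:V\to\mathbb C^n\subset V^*$. We regard $X\in\bigwedge^2V$ as a skew map $V^*\to V$, with $(a\wedge b)x=b(x)a-a(x)b$. The Cayley map

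$$\operatorname{cay}(X)=(I-\nabla X)^{-1}(I+\nabla X)$$

is a chart on $\{g\in G:\det(I+g)\ne0\}$. The equation $x'=\operatorname{cay}(X)x$ reads $x'-x=\nabla X(x+x')$.

Every joint has the form $A_i=\operatorname{cay}(t_i\,a_i\wedge b_i)$.

- For a revolute joint, $a_i$ and $b_i$ vanish on the hinge and have orthonormal gradients, and $t_i=\tan(\theta_i/2)$.
- For a prismatic joint, $a_i(x)=c_i\cdot x$ and $b_i=1$. The joint translates by $2t_ic_i$.

The goal becomes a linear condition. Give $V\oplus V^*$ the quadratic form $(f,s)\mapsto f(s)$. Suppose $g_0w=w_g$ with $g_0=\operatorname{cay}(X_0)$, as is possible when either pose is generic. Let $W\subset V^*$ be the span of $w$, and define the isotropic $k$-plane

$$F=\{(X_0s,s):s\in(I+g_0)W\}.$$

**Lemma 1.** *The graph of $X$ contains $F$ if and only if $\operatorname{cay}(X)w=w_g$.*

*Proof.* The second condition says that $\nabla(X-X_0)$ vanishes on $(I+g_0)W$. In that case $(X-X_0)s$ is a constant function $c(s)$, and skewness gives $c(s)\,1(s)=0$. The functional $1$ is not zero on $(I+g_0)W$, so $c=0$. The converse is immediate. ∎

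Both $X_0$ and $(I+g_0)W$ can be chosen generically. Hence generic $w,w_g$ give a generic isotropic $k$-plane $F$. For $k=m$ this means a generic graph, and $w$ may be held fixed.

## III. Solution

We add the values $t_i^2=-1$ and $t_i=\infty$ to the joint space, and express (1) as an intersection with a Schubert variety.

### A. Initial setup

Let $E$ have a formal basis consisting of $a_i,b_i$ for each revolute joint, $a_i$ for each prismatic joint, and one symbol $1$. Put $M=\dim E$, and let $U:E\to V$ send each symbol to its function. We assume that $U$ is onto. This holds for generic arms and for generic Dubins arms with $p\le1$.

The graph $\Lambda(t)$ of $\sum t_i\,a_i\wedge b_i\in\bigwedge^2E$ is a maximal isotropic subspace of $E\oplus E^*$, whose elements we write as $(y,\eta)$. The map $t\mapsto\Lambda(t)$ extends to

$$\mathcal T=(\mathbb P^1)^{N-p}\times\mathbb P^p .$$

Indeed, $\Lambda(t)$ is a direct sum of blocks. A revolute block tends to $\{\eta=0\}$ as $t_i\to\infty$. The prismatic joints share one block and one homogenizing coordinate $t_0$. With free scalars $\mu,\gamma$ and sums over the prismatic joints, that block is

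$$y=\mu\sum t_ia_i+\gamma 1,\qquad \eta(1)=\mu t_0,\qquad t_0\gamma+\sum t_i\eta(a_i)=0. \tag{2}$$

Call a revolute joint *null* if $t_i^2=-1$. Call $t\in\mathcal T$ *improper* if $t_0=0$ or some joint is null. The remaining points are the configurations of the arm.

### B. Eliminating the intermediate frames

Write $y=\sum y_i+\gamma1$, where $y_i$ belongs to joint $i$, and abbreviate $\nabla Uy_i$ to $\nabla y_i$. Define a skew map $\Sigma:E\to E^*$ and a subspace $\mathcal C$ by

$$(\Sigma y)(y')=\sum_{l<i}(\nabla y_l\cdot\nabla y_i'-\nabla y_i\cdot\nabla y'_l),\qquad \mathcal C=\{(y,\Sigma y+U^*s):y\in E,\ s\in V^*\}.$$

Then $\mathcal C^\perp=\{(y,\Sigma y):Uy=0\}\subset\mathcal C$. The coordinates $(Uy,s)$ identify $\mathcal C/\mathcal C^\perp$ isometrically with $V\oplus V^*$.

To an element of $\mathcal C$ attach the sequence

$$x_i=\tfrac12\Big(s+\sum_{l\le i}\nabla y_l-\sum_{l>i}\nabla y_l\Big),\qquad 0\le i\le N .$$

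It satisfies $x_i-x_{i-1}=\nabla y_i$ and $x_0+x_N=s$. On the symbols of joint $i$, $\eta$ is evaluation at $x_{i-1}+x_i$.

We call the elements of $\Lambda(t)\cap\mathcal C^\perp$ *phantoms*, and write $j(t)$ for the dimension of this space. Then $\dim(\Lambda(t)\cap\mathcal C)=m+j(t)$. So the image $L(t)$ of $\Lambda(t)\cap\mathcal C$ in $V\oplus V^*$ is always maximal isotropic.

At a configuration, membership in $\Lambda(t)$ says that $x_i=A_ix_{i-1}$, and an element of $\Lambda(t)\cap\mathcal C$ is determined by $x_0$. Let $\mathcal T^\circ$ be the dense open set of configurations with all $t_i$ finite and $\det(I+A)\neq0$. On it, $s=(I+A)x_0$ is arbitrary and $\nabla Uy=x_N-x_0$. Therefore

$$j(t)=0,\qquad L(t)=\text{graph of }\operatorname{cay}^{-1}(A)\qquad(t\in\mathcal T^\circ). \tag{3}$$

Let $\Phi\subset\mathcal C$ be the preimage of $F$. It is isotropic of dimension $M-m+k$, and its elements satisfy

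$$x_0\in W,\qquad x_N=g_0x_0. \tag{4}$$

Since $\dim(\Lambda(t)\cap\Phi)=j(t)+\dim(L(t)\cap F)$, the natural extension of (1) is

$$Z=\{t\in\mathcal T:\dim(\Lambda(t)\cap\Phi)\ge k\}.$$

### C. Counting the solutions

We use the following theorem of Pragacz [11, §6]. In a connected family of all maximal isotropic subspaces $\Lambda\subset E\oplus E^*$ of one parity, let

$$\Omega=\{\Lambda:\dim(\Lambda\cap\Phi)\ge k\}.$$

If $k=m$, assume $\dim(\Lambda\cap\Phi)\equiv m \pmod 2$. Then $\Omega$ has codimension $N$. Its class is obtained by writing $P_\lambda$ as a polynomial in the homogeneous functions $q_r$ defined by $\sum q_r=\prod\frac{1+H_i}{1-H_i}$, and replacing $q_r$ by the Chern class $c_r(\Lambda^*)$. The parity assumption holds here by (3), because skew maps have even rank.

**Lemma 2.** *Fix the arm and one of $w,w_g$, and let the other be generic. If $Z$ has no improper point, then (1) has exactly $d(n,k,p)$ solutions, all nonsingular.*

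*Proof.* By genericity, all solutions are nonsingular and lie in $\mathcal T^\circ$. By (3) and Lemma 1 they belong to $Z$. Conversely, (4) shows that a configuration in $Z$ is a solution.

Where $\Lambda\cap\mathcal C^\perp=0$, the map $\Lambda\mapsto L$ is a submersion, and $\Omega$ is the preimage of the smooth variety $\{L\supset F\}$. In the Cayley chart that variety is $\{g:gw=w_g\}$. Hence $t\mapsto\Lambda(t)$ is transverse to $\Omega$, and the number of solutions is the degree of the pullback of $[\Omega]$.

Let $H_0$ and $H_1,\dots,H_{N-p}$ be the hyperplane classes of $\mathbb P^p$ and of the factors $\mathbb P^1$. A revolute block is $\mathcal O(-1)^2$. Its dual has total Chern class $1+2H_i=(1+H_i)/(1-H_i)$, since $H_i^2=0$. The block (2) is $\mathcal O(-1)\oplus\ker(\mathcal O^{p+1}\to\mathcal O(1))$. Its dual has total Chern class $(1+H_0)/(1-H_0)$. So the pullback is $P_\lambda(H_0,\dots,H_{N-p})$, of degree $d(n,k,p)$. ∎

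Put $\beta_j=jn-\binom j2$, so that $\beta_0=0$ and $\beta_k=N$.

**Lemma 3.** *Suppose that $\{t:j(t)\ge j\}$ has codimension greater than $\beta_j$ in $\mathcal T$ for $1\le j\le k$. Then $Z$ has no improper point for generic $F$.*

*Proof.* For a fixed maximal isotropic $L$, the isotropic $k$-planes with $\dim(L\cap F)=l$ have codimension $l(m-k)+\binom l2$, if there are any. This increases with $l$ and equals $N-\beta_j$ at $l=k-j$.

For $0\le j\le k$, the improper points with $\min(j(t),k)=j$ have dimension less than $N-\beta_j$. Each lies in $Z$ only for a set of $F$ of codimension at least $N-\beta_j$. ∎

## IV. Special Cases

Phantoms occur even for generic arms. They are related to the bonds of a closed 3D linkage [12]. We now show that they are rare enough.

### A. Traces

A phantom has $x_0=x_N=0$, and all its $x_i$ are vectors. Its steps obey three rules.

1. At a revolute joint that is not null, $x_i=A_ix_{i-1}$.
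2. At a null joint, put $u=\nabla(a_i+t_ib_i)$ and $u'=\nabla(a_i-t_ib_i)$. These null vectors are eigenvectors of $\nabla(t_i\,a_i\wedge b_i)$ with eigenvalues $-1$ and $1$. The step is therefore
$$x_{i-1}=z+\alpha u,\qquad x_i=z+\alpha'u',\qquad z\perp u,u',$$
with $\alpha,\alpha'$ arbitrary.
3. At a prismatic joint, $x_i=x_{i-1}+\mu t_ic_i$. The scalar $\mu$ is common to all prismatic joints, and $\mu=0$ unless $t_0=0$.

A *trace* is a sequence $0=x_0,\dots,x_i$, together with $\mu$, that obeys these rules. It is *closed* if $x_i=0$. A phantom is determined by its closed trace, because the trace gives each $y_i$ and $Uy=0$ gives $\gamma$.

When $t_0\ne0$, normalize $t_0=1$ and lift each trace to affine functions $h_i=f_1+\dots+f_i$. Here $f_l=Uy_l$ at a revolute joint, and $f_l$ is the constant $-t_lc_l\cdot(x_{l-1}+x_l)$ at a prismatic joint. Then $\nabla h_i=x_i$. The Cayley relation gives $h_i=h_{i-1}\circ A_i^{-1}$ at every joint that is not null. By (2), $h_N=Uy$, so a closed trace is a phantom exactly when $h_N=0$.

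### B. Generic arms

If $t_0=0$, let $i_0$ be the last prismatic joint with $t_{i_0}\ne0$. For $i<i_0$ consider only traces with $\mu=0$. In all other cases consider all traces. For the traces of length $i$, define:

- $K_i\subset\mathbb C^n$, the space of endpoints;
- $J_i$, the dimension of the space of closed traces;
- $\rho_i$, the largest dimension of an isotropic subspace of $K_i$.

Put $\rho=\max\rho_i\le n/2$.

**Lemma 4.** *In the space of pairs (arm, $t$), the pairs with $j(t)\ge j\ge1$ and a given $\rho$ have codimension at least*

$$\binom{\rho+1}2+j(n-\rho)+1=\beta_j+\frac{(\rho-j)(\rho-j+1)}2+1>\beta_j. \tag{5}$$

*Proof.* Fix the point of $\mathbb P^p$. Then reveal the joints one at a time, including $t_i$ for a revolute joint. An event *costs* $c$ if, given the earlier data, it confines the current data to codimension at least $c$. Costs at different joints add, and there are finitely many patterns of events.

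Call step $i$ a *return* if $J_i>J_{i-1}$, and a *rise* if $\rho_i>\rho_{i-1}$. These can happen only at null joints and at $i_0$. Write $K=K_{i-1}$ and $r=\rho_{i-1}$. We show that each increase is by one, that no step is both a return and a rise, and that

$$\text{a return costs } n-r,\qquad \text{a rise costs } r+1. \tag{6}$$

At a null joint, $K_i=\pi(K\cap u^\perp)\oplus\mathbb Cu'$, where $\pi:u^\perp\to\{u,u'\}^\perp$ is the projection along $u$. This projection preserves dot products. At $i_0$, at most one vector is added to $K$. By induction, $K_i$ is isotropic before $i_0$, and always contains an isotropic subspace of codimension at most one. In particular, the null vectors of $K$ form at most two subspaces of dimension $r$.

*Null joint.* Being null costs 1. As the hinge varies, $[u]$ ranges over the null quadric, of dimension $n-2$, with fibers of constant dimension.

A return occurs exactly when $u\in K$, and it increases $J$ by one. It confines $[u]$ to dimension $r-1$, so its total cost is $n-r$.

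The formula for $K_i$ shows that $\rho_i\le r+1$. Equality requires $u\notin K$ and $u\perp K'$ for an isotropic $K'\subset K$ of dimension $r$. Then $K'^\perp\neq K'$, so $K'^\perp$ is not isotropic. Thus $[u]$ is confined to dimension $n-r-2$, and the total cost is $r+1$.

*Joint $i_0$.* If no trace has $\mu=1$, nothing changes. Otherwise these traces end in a coset $v+K$, where $v=z+t_{i_0}c_{i_0}$ and $z$ depends only on earlier data. The vector $v$ is free. A return means $v\in K$ and costs $n-r$. A rise means that $v\in K^\perp\setminus K$ is null, and costs $r+1$. This proves (6).

A rise occurs from each level $0,\dots,\rho-1$, and there are $J_N\ge j$ returns. This gives (5) except for the final 1. That unit is supplied by the condition $t_0=0$ if it holds, and by a further return if $J_N>j$.

Otherwise $t_0\ne0$ and every closed trace is a phantom. Let $i$ be the first return. Take the trace with $x_{i-1}=u$ and $x_l=0$ for $l\ge i$. It is unique because $J_{i-1}=0$. The condition $h_N=0$ becomes

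$$a_i+t_ib_i=h_{i-1}. \tag{7}$$

The right side is determined by $u$ and the earlier data. So (7) fixes the constant term on the left, which costs 1. ∎

**Proof of Theorem 1.** By Lemma 4, a generic arm satisfies the hypothesis of Lemma 3. Lemma 2 gives the count. For the upper bound, (1) is locally a system of $N$ holomorphic equations in $N$ unknowns. Its isolated solutions persist under small perturbations, and generic data are dense. ∎

### C. Dubins arms with a full goal pose

Here $a_i=e\cdot x$ and $b_i=\nu_i\cdot x-1$ for each arc. These arms are far from generic. The straight component has no free direction, and no constant term is free in (7). We restrict to the dense open set where $\nu_i\cdot\nu_{i+1}\ne\pm1$ for consecutive arcs.

**Lemma 5.** *The bound (5) also holds among these Dubins arms, for $p\le1$.*

*Proof.* At a null joint $u=e+t_i\nu_i$, and $\nu_i\mapsto[u]$ is an isomorphism onto an open subset of the null quadric. So (6) still holds at null joints.

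If $t_0=0$, we also impose the last equation of (2) on traces. It says $e\cdot(x_{i-1}+x_i)=0$, so the straight component acts as the reflection in $e^\perp$. It then causes no return or rise. Thus every $K_i$ is isotropic, $\dim K_i$ never decreases, and $\rho=\dim K_N$.

We will use the following observation.

> $(*)$ If $0\ne K_l\perp e$, then the last arc with index at most $l$ is not null, and the condition costs 1 at that arc.

The arc is not null because $u'\cdot e=1$. The condition is proper because the vectors $A_i^{-1}e$ span $\mathbb C^n$ as $(\nu_i,\theta_i)$ varies.

It remains to recover the last unit from (7). Here $t_0\neq0$, and we reveal the straight length at its own step. Joint $i-1$ is not null. If it were, $K_{i-1}$ would contain $e-t_{i-1}\nu_{i-1}$, whose product with $u\in K_{i-1}$ is $1\pm\nu_{i-1}\cdot\nu_i\ne0$.

The left side of (7) vanishes at the point $\tau e$, where $\tau=t_i=\pm\sqrt{-1}$. If some lift $h_{i-1}$ is nonzero there, then (7) confines $u$ to a hyperplane of $K_{i-1}$, at cost 1. Otherwise all lifts $h_{i-1}$ vanish at $\tau e$, and we charge an earlier joint.

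- *Joint $i-1$ is an arc.* A nonzero lift $h_{i-2}$ must vanish at $A_{i-1}^{-1}(\tau e)=\nu+\exp(\pm\sqrt{-1}\,\theta)(\tau e-\nu)$. The closure of these points contains $\tau e$ and every $\nu$, so they affinely span $\mathbb C^n$. The condition costs 1.
- *Joint $i-1$ is straight.* If $K_{i-2}\not\perp e$, the condition fixes the straight length. Otherwise $(*)$ applies. ∎

Lemmas 2, 3 and 5 prove Theorem 2 for $k=m$, since $d(n,k,1)=d(n,k,0)$.

### D. Dubins arms with a goal position and heading

For $k=2$ the vehicle's own pose is in special position relative to the hinges, so Lemma 3 does not apply. The inverse of a Dubins arm is a Dubins arm. We may therefore fix $w_g=(0,e)$ and let $w$ be generic. Here $N=2n-1$. By Lemma 2, it suffices to show that the triples (arm, improper $t$, $w$) with $t\in Z$ have codimension greater than $N$.

Let $\widehat K$ be the space of values $Uy$ on the elements of $\Lambda(t)\cap\mathcal C$ with $x_0=0$. Then $\nabla\widehat K=K_N$, and $1\in\widehat K$ if $t_0=0$. Two facts hold for every element of $\Lambda(t)\cap\mathcal C$.

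- Every $h\in\widehat K$ vanishes at $x_N$. Indeed, $(h,\nabla h)$ and $(Uy,s)$ lie in the isotropic space $L(t)$, so $0=h(s)+h(\nabla Uy)=2h(x_N)$.
- The value $x_N$ determines $x_0$ up to a space of dimension $\rho$. Indeed, on vectors each step is a maximal isotropic relation in $\mathbb C^n\oplus\mathbb C^n$, with the difference of the two forms. So is their composition, which therefore meets the two summands in equal dimensions.

By (4), each element of $\Lambda(t)\cap\Phi$ that is not a phantom has $x_N\ne0$. Up to scale, $x_N$ is either $e$ or a point of the axis $\mathbb Ce$, and $x_0$ is the corresponding vector or point of $w$.

*1) $j(t)\ge2$.* Lemma 5 gives codimension greater than $\beta_2=N$.

*2) $j(t)=1$.* If $K_N\not\perp e$, the first fact determines $x_N$ and shows it is a point. The second fact then imposes $n-\rho$ conditions on $w$. If $K_N\perp e$, it imposes at least $n-\rho-1$ conditions. In that case $(*)$ adds a cost of 1 at the last arc, which comes after every joint charged so far. With (5), the total in either case is at least

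$$\binom{\rho+1}2+2(n-\rho)+1\ge2n>N.$$

*3) $j(t)=0$.* Now $x_N$ ranges over the whole axis, so $\widehat K$ vanishes on the axis. Hence $t_0\ne0$, and some joint is null. By the second fact, $w$ lies in a set of dimension at most $2\rho$.

At the last null joint, $a_i-t_ib_i$ is the lift of a trace, and it does not vanish on the axis. Its transport to step $N$ does. Straight components preserve the axis. So at some later arc there is a function $h$, determined by earlier data, that does not vanish on the axis but vanishes on a tangent line of that arc's circle.

Write $h(x)=\kappa+\alpha\,e\cdot x+v\cdot x$ with $v\perp e$. Then $(\kappa,\alpha)\ne0$, and $v\ne0$ because $\nabla h$ is null and nonzero. Tangency gives

$$(\kappa+v\cdot\nu)^2=\alpha^2+(v\cdot\nu)^2,\qquad\text{that is,}\qquad 2\kappa\,v\cdot\nu=\alpha^2-\kappa^2 .$$

This is a proper condition on $\nu$, and the tangent line then fixes $\theta$. The arc costs 2. Together with the rises, the cost is at least $\binom{\rho+1}2+2>2\rho$, as required.

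This completes the proof of Theorem 2. ∎

## V. Results

### A. Values of the count

For $p\le1$, the coefficient is given by Schur's formula [9, III.8]. With $\ell=\min(k,n)$,

$$d=2^{N-\ell}\,\frac{N!}{\lambda_1!\cdots\lambda_\ell!}\prod_{i<l\le\ell}\frac{\lambda_i-\lambda_l}{\lambda_i+\lambda_l}.$$

For a full pose, $P_\lambda$ is the ordinary Schur function of the staircase $\lambda$, and the hook length formula gives $D_n$.

**Table I.** Generic number of complex solutions with at most one prismatic joint.

| Goal | Formula | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| position | $2^{n-1}$ | 4 | 8 | 16 |
| position and heading | $2^{2n-3}\frac1n\binom{2n-2}{n-1}$ | 16 | 160 | 1792 |
| full pose | $D_n$ | 16 | 768 | 292864 |

For a full pose in 3D and $p=0,1,2,3$, Theorem 1 recovers the classical values $16,16,8,2$.

### B. The Galois group

We prove Theorem 3 by the method of Harris [13]. The Galois group equals the monodromy group, and a 2-transitive group containing a transposition is symmetric. At first we let both the arm and the goal vary. Unoriented hinges form an irreducible variety of dimension $2n-2$.

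*1) The group is 2-transitive.* Take two solutions for the same goal, and regard the first as the home configuration. The second is then given by rotations $S_i$ about the displaced hinges, not all trivial, with $S_N\cdots S_1=I$. The first solution ranges freely over a torus of dimension $N=\dim G$. So it suffices to show that these closed chains have at most one component of dimension $N(2n-2)$, and none larger.

Suppose exactly $r\ge1$ of the $S_i$ are nontrivial. Each of these determines its hinge, and is a product of two reflections in a one-parameter family of ways. We count sequences of $2r$ reflections with product $I$.

Give $V$ the form $\nabla f\cdot\nabla h$, and embed it as the hyperplane $1^\perp$ in a nondegenerate space of dimension $n+2$. A mirror $\{v=0\}$ acts there as the reflection along $v$. This action of the isometry group is faithful. For a partial product $\delta$, call $\operatorname{rank}(\delta-I)$ its *height*. The height is at most $m$, because $\operatorname{Im}(\delta-I)\subset V$.

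The next reflection changes the height by exactly one, since $\det\delta=(-1)^{\text{height}}$. It lowers the height exactly when it fixes $\ker(\delta-I)$ pointwise, that is, when $v\in\operatorname{Im}(\delta-I)$.

Hence the sequences with prescribed heights form an open subset of an iterated projective bundle. Such a set is irreducible or empty. An up step has $n$ parameters, and a down step from height $a$ has $a-1$. The $l$-th down step from the end starts at height at most $\min(l,m)$, and only one sequence of heights attains all these bounds.

We subtract $r$ for the choice of mirrors and add the $N-r$ free hinges. The dimension is then at most

$$N(2n-2)+\sum_{l=1}^r\big(\min(l,m)-n\big).$$

The sum is negative for $1\le r<N$ and zero for $r=N$. This proves 2-transitivity. It also shows that, generically, two distinct solutions differ in every joint.

*2) A fold exists.* Write the problem in terms of links as

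$$g_NR(\theta_N)\cdots g_1R(\theta_1)g_0=I,\qquad (g_0,\dots,g_N)\in G^{N+1},$$

where $R(\theta)=\exp(\theta\xi)$ rotates about a fixed hinge. Changing $g_0$ changes only the goal. Put $B_N=I$, $B_{i-1}=B_ig_iR(\theta_i)$, and $\xi_i=\operatorname{Ad}(B_{i-1})\xi$. Every $N$-tuple of unit hinge twists occurs as $(\xi_i)$.

For a covector $\omega$ on the Lie algebra, put $\omega_i=\omega\circ\operatorname{Ad}(B_i)$. Differentiating the loop equation gives

$$\sum_{i=0}^N\omega_i(dg_i\,g_i^{-1})+\sum_{i=1}^N\omega(\xi_i)\,d\theta_i=0. \tag{8}$$

Let $z_i=\exp(\sqrt{-1}\,\theta_i)$. On the $\sqrt{-1}$-eigenspace of $\operatorname{ad}\xi$,

$$\omega_{i-1}=z_i\;\omega_i\circ\operatorname{Ad}(g_i). \tag{9}$$

Up to scale, hinge twists form an open subset of the Grassmannian in $\mathbb P(\bigwedge^2V)$. For generic $\omega$, its section by $\ker\omega$ is irreducible and spans $\ker\omega$, by Bertini's theorem. Choose $\xi_1,\dots,\xi_N$ generically in this section. Three properties follow.

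- There is a unique relation $\sum\kappa_i\xi_i=0$ up to scale, and every $\kappa_i\ne0$.
- The left side of (9) is nonzero for every $i$. This is a nonempty open condition on the irreducible variety of pairs $(\omega,\xi_i)$ with $\omega(\xi_i)=0$.
- $\omega([\xi_1,\xi_2])\ne0$. The form $\omega([\cdot,\cdot])$ has rank 4 already on $\mathfrak{se}(3)$, so it cannot vanish on a hyperplane.

This singular solution is a simple fold if the second derivative along the kernel leaves $\ker\omega$, that is, if

$$\sum_{i>l}\kappa_i\kappa_l\,\omega([\xi_i,\xi_l])\ne0.$$

Exchanging $\xi_1$ and $\xi_2$ changes this sum. So one of the two orders gives a fold.

*3) The fold gives a transposition.* The nearby folds map onto an open piece of an irreducible hypersurface $\Delta\subset G^{N+1}$. By (8), its conormal is $(\omega_i)$. Fix a generic point of $\Delta$, with local equation $\varepsilon=0$.

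By generic smoothness, any singular solution over this point lies in a family of singular solutions that submerses onto $\Delta$. By (8), a covector annihilating its twists gives the same conormal, up to scale. By (9), it has the same $z_i$. So the fold is the only singular solution.

No solution escapes to infinity at this point. Otherwise some $z_l$ would have a Puiseux expansion $\varepsilon^q\cdot(\text{unit})$ with $q\ne0$. Then $\varepsilon\,d\theta_l$ would tend to a nonzero multiple of $d\varepsilon$. Along this branch, choose $\omega'$ with $\omega'(\xi_l)=1$ and $\omega'(\xi_i)=0$ for $i\ne l$. By (8), $(\varepsilon\omega_i')$ tends to a nonzero multiple of $(\omega_i)$. Then (9) gives $z_l$ a finite nonzero limit, a contradiction.

A small loop around $\Delta$ therefore exchanges exactly two solutions, and the group is symmetric.

*4) Fixing the arm.* The monodromy group of a fixed generic arm is a normal subgroup of the group just computed. Since $\omega_0\ne0$, the loop around $\Delta$ can be made by varying $g_0$ alone. So this normal subgroup contains a transposition, and it is the whole group. Distinct solutions differ in every joint, so each $\tan(\theta_i/2)$ has degree $D_n$. ∎

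### C. Real solutions

Rapid growth also occurs among the physical solutions. The proof is a standard average by the area formula.

**Proposition 1.** *As $n\to\infty$, there are real revolute arms and full goal poses with at least $D_n^{1/2-o(1)}$ nonsingular real solutions.*

*Proof.* Take a wrist with $N'=\binom n2$ independent, uniformly random hinges through the origin. At any fixed angles, its unit twists $\xi_i$ are again independent and uniform. By the area formula, the mean number of solutions for a uniformly random goal in $SO(n)$ is

$$\frac{(2\pi)^{N'}\,\mathbb E|\det(\xi_1,\dots,\xi_{N'})|}{\prod_{l=1}^{n-1}\operatorname{vol}(S^l)} .$$

The mean squared distance from $\xi_i$ to a subspace of codimension $l$ is $l/N'$. The twist $\xi_i$ is the direction of $v\wedge v'$ for independent Gaussian vectors $v,v'$, and it is independent of $|v\wedge v'|$. The $L^1$ and $L^2$ norms of vector-valued Gaussian polynomials of degree two agree up to an absolute constant [14]. So the mean distance is at least $c\sqrt{l/N'}$, where $c>0$ denotes an absolute constant that may change.

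It follows that $\mathbb E|\det|\ge c^{N'}$. Since $\operatorname{vol}(S^l)\le(cl)^{-l/2}$, some wrist and regular goal have at least $(c\sqrt n)^{N'}$ solutions.

Add $n$ revolute joints at the base that move the origin in independent directions, and set their angles to zero. The solutions remain nonsingular. Finally, $\log D_n=N\log n+O(N)$. ∎

## VI. Discussion

### A. Choice of suppressed variable

The suppressed variable in [6] was selected to keep the system small. For generic revolute arms, Theorem 3 shows that no choice of joint lowers the degree below $D_n$. The problem also does not split into a sequence of equations of lower degree, and it is not solvable by radicals.

### B. The CSC arm

The arcs in [6] have free bending planes, so Theorem 2 does not apply to them. Theorem 1 bounds the number of isolated solutions by 16. The RRPRR arm is special in a way that phantoms detect. When the first bending angle is zero, its two roll axes coincide. Making both rolls null, with opposite signs, then gives a phantom. This happens in codimension $3=\beta_1$, so the hypothesis of Lemma 3 fails. That is consistent with the smaller degree 12 found in [6].

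## VII. Conclusions

The generic number of complex solutions for an arm in any dimension $n\ge3$ is one coefficient of $P_\lambda$, whatever the order of the joints. Dubins paths with equal radii, generic prescribed bending directions, and at most one straight component already attain it for the two goal types of Theorem 2.

Two questions remain open. In 3D all 16 solutions can be real [15]. For large $n$ we have only placed the maximum number of nonsingular real solutions between $D_n^{1/2-o(1)}$ and $D_n$. It would also be useful to find a degeneration that labels the solutions by sorting networks, since this could provide start points for a solver that tracks exactly $D_n$ paths.
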